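\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}

\title{Nearly Tight Capacity Bounds for ReLU Neural Networks\\ of Bounded Basis-path Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The basis-path norm is a rescaling-invariant capacity measure for ReLU networks. Zheng et al.\ used it to bound the generalization error, at the price of a factor exponential in the depth. Later results remove this factor, but they give a sample complexity that is either at least quadratic in the ratio $R$ of output scale to margin, or at least the number of parameters. We show that both can be too large by a polynomial factor. For input dimension $d$, width $H$ and depth $L$, the generalization error of a basis-path ball on $n$ samples is at most $\sqrt{\Psi/n}$ up to logarithmic factors, where
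\[
\Psi=\min\{R^2,\ H(d+R),\ H(d+HL)\}.
\]
The middle term makes the error grow like the \emph{square root} of the path norm. It needs no smoothness of the weights across layers. We also prove that all three terms are optimal up to logarithmic factors, for single-output networks with $d=H\gtrsim\log L$ and radii of order between $1/(HL)$ and $1/H$.
\end{abstract}

\section{Introduction}

A ReLU network computes the same function after the weights entering a hidden node are scaled up and the weights leaving it are scaled down by the same factor. Products of weights along paths are unaffected by this operation, which makes them natural ingredients of a capacity measure \cite{nts}. A small family of paths, the basis paths, determines all the others \cite{meng}. Zheng et al.\ \cite{zheng} defined a norm $\phi$ on this family. Their main theorem (Theorem 2 of \cite{zheng}) bounds the generalization error of the ball $\{\phi\le\gamma\}$ by a confidence term plus
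\begin{equation}\label{eq:old}
2\sqrt{\frac{2\,\Phi\,(4H)^{L-1}\|v\|_2^2B^2}{n}},\qquad
\Phi=\big(He^{2\gamma}+(d-1)H\gamma^2\big)\big(1+(H-1)\gamma^2e^{2\gamma}\big)^{L-2}.
\end{equation}
Here $B$ bounds the Euclidean norm of the inputs and $v$ is a fixed linear readout.

The proof of (\ref{eq:old}) places the basis-path ball inside a path-norm ball. Much better bounds for path-norm balls are now available. If $R$ denotes the output scale of the ball divided by the margin, they give a sample complexity of $R^2$ times a mild function of the depth. Counting parameters gives about $H^2L$ when $d\le H$. One might expect the smaller of these two numbers to be the true capacity.

We show that it is not. After rescaling, a network in the ball consists of $H$ channels, and each channel reads the others only through uniformly small weights. This has two consequences that the path norm does not record. A channel depends stably on the \emph{partial sums} of its incoming weights across layers, so it can be described to accuracy $\varepsilon$ at a cost proportional to $1/\varepsilon$. Moreover, independent unbiased errors in different channels average out when the channels are read. We combine these facts to obtain a sample complexity of $HR$ for $d\le H$, and we construct networks that attain it. For $d=H$, and ignoring logarithmic factors, the picture is as follows.
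\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $R\le H$ & $H\le R\le HL$ & $R\ge HL$\\
\hline
Path norm or parameter count, at best & $R^2$ & $\min\{R^2,H^2L\}$ & $H^2L$\\
This paper, upper and lower bound & $R^2$ & $HR$ & $H^2L$\\
\hline
\end{tabular}
\end{center}
The first row omits the depth factors of the path-norm bounds, so the improvement would remain even if those factors were removed. At $R=H\sqrt L$ the gain is a factor $\sqrt L$.

\subsection{Related Work}

Path-norm bounds go back to \cite{nts}. The peeling argument of \cite{grs} reduced their exponential depth factor to $\sqrt L$. See \cite{bk,gonon} for the $\ell_1$ path norm, and \cite{nn} for a recent function-space treatment. The resulting sample complexities are quadratic in $R$, as is the spectral bound of \cite{bft}. The width-free bound of \cite{shamir} is quartic in the product of the operator norms. Bounds based on the VC dimension or on gridding the weights \cite{bhlm,ob} scale with the number of parameters. Basis paths have also been used to define flatness \cite{yi}. We know of no earlier lower bound for basis-path balls.

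For residual networks, depth-independent bounds have been obtained by peeling and contraction \cite{yun,huang}. The closest result to ours is that of Marion \cite{marion}, whose entropy bound is also linear in $1/\varepsilon$. It assumes that the weights are Lipschitz in the layer index, and it covers the $H^2$ weight sequences themselves. In a basis-path ball, successive layers are unrelated, and our leading term is linear in $H$.

Our proofs borrow several ideas. Daniely and Granot \cite{dg} bound capacity through short unbiased random descriptions, for networks with smooth activations. We remove bias with the randomized multilevel estimator of Rhee and Glynn \cite{rg}. Multilevel sampling has been combined with Picard iteration in numerical analysis \cite{ehjk}. Our formula for one channel is a signed form of the Lindley--Skorokhod reflection formula \cite{lindley,skorokhod}. The lower bound uses a Kashin-type embedding \cite{kashin}.

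\section{Preliminaries}

This section fixes the hypothesis space and lists the standard tools that we use. The letters $C$ and $c$ denote positive universal constants whose values may change.

We consider fully connected networks without biases, with activation $\sigma(t)=\max(t,0)$. They have $d$ inputs, $L\ge2$ weight layers, hidden width $H\ge2$, and $K$ linear outputs. The hypothesis $g$ is the inner product of the output with a fixed nonzero $v\in\R^K$.

We recall the skeleton method of \cite{meng,zheng}. \emph{Channel} $j\in\{1,\dots,H\}$ is the path that starts at input $\iota(j)\equiv j \pmod d$, visits node $j$ of every hidden layer, and ends at output $o(j)\equiv j\pmod K$. The weights on channels are the \emph{skeleton weights}. The value of a path is the product of its weights. The channels are the negative basis paths, and we write $p_1,\dots,p_H$ for their values. The paths with exactly one non-skeleton weight are the positive basis paths, and $p^+$ is the vector of their values. The basis-path norm is
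\[
\phi=\max\big\{\big|\ln|p_1|\big|,\dots,\big|\ln|p_H|\big|,\ \|p^+\|_\infty\big\}.
\]
For $\gamma>0$, let $\G=\G^{d,H,L}_{\gamma,v}$ be the set of hypotheses with $\phi\le\gamma$.

Let $(x_1,y_1),\dots,(x_n,y_n)\in\R^d\times\{0,1\}$ be i.i.d., and let $B>0$ satisfy $B\ge\max_i\|x_i\|_2$. The loss $\ell$ takes values in $[0,1]$ and is $(1/\theta)$-Lipschitz in its first argument. We call $\theta$ the margin. These conditions on the loss are implicit in \cite{zheng}, with $\theta=1$. The generalization error is
\[
\epsilon_{gen}(\G)=\sup_{g\in\G}\Big|\frac1n\sum_{i=1}^n\ell(g(x_i),y_i)-\E\,\ell(g(x),y)\Big|.
\]

We identify a function with the vector of its values on the sample. For $F\subset\R^n$, let $\Rad(F)=\E\sup_{f\in F}\langle\xi,f\rangle$, where $\xi$ is uniform on $\{\pm1\}^n$. Let $\cN(F,t)$ be the covering number of $F$ at radius $t$ in the maximum norm. Besides the inequalities of Hoeffding and Khintchine, we use the following facts.
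\begin{enumerate}
\item[(F1)] With probability at least $1-\delta$, we have $\epsilon_{gen}(\G)\le\frac2n\Rad(\ell\circ\G)+3\sqrt{\ln(4/\delta)/(2n)}$ \cite[Theorem 3.3, applied to $\ell$ and $1-\ell$]{mrt}.
\item[(F2)] Applying a $1$-Lipschitz map to each coordinate does not increase $\Rad$ \cite{lt,mrt}.
\item[(F3)] $\Rad(F)\le C\sqrt n\int_0^\infty\sqrt{\ln\cN(F,t)}\,dt$ (Dudley's bound, see \cite{lt}).
\item[(F4)] If $F_1,\dots,F_M$ lie in the Euclidean ball of radius $D$ about $0$, then $\Rad(\bigcup_iF_i)\le\max_i\Rad(F_i)+CD\sqrt{\ln M}$. Indeed, each supremum is a convex $D$-Lipschitz function of $\xi$, and so has a sub-Gaussian upper tail about its mean \cite[Theorem 6.10]{blm}.
\end{enumerate}

\section{Basis-path Dimension}

In this section we define a capacity measure $\Psi$ for the basis-path ball and prove that it controls the generalization error.

\subsection{The Definition of Basis-path Dimension}

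Put
\begin{gather*}
m=L-2,\qquad a=\gamma e^\gamma,\qquad \rho=1+(H-1)a,\qquad \kappa=1-1/\rho,\qquad \tau=m\kappa,\\
\beta=B\Big(e^\gamma\sqrt{\lceil H/d\rceil}+\gamma\sqrt{(d-1)H}\Big),\qquad
\nu_j=|v_{o(j)}|+a\sum_{k\ne o(j)}|v_k|.
\end{gather*}
Let $\bar W$ be the $H\times d$ matrix with entries $e^\gamma$ at the positions $(j,\iota(j))$ and $\gamma$ elsewhere. We first put the networks in a normal form.

\begin{proposition}\label{prop:form}
Every $g\in\G$ can be written as
\begin{equation}\label{eq:form}
h^0=\sigma(Wx),\qquad h^l_j=\sigma\big(s^l_jh^{l-1}_j+(A^lh^{l-1})_j\big)\quad(1\le l\le m),\qquad g=\langle w,h^m\rangle,
\end{equation}
where $|W_{jk}|\le\bar W_{jk}$, $s^l_j\in\{\pm1\}$, $A^l_{jj}=0$, $|A^l_{ji}|\le a$ and $|w_j|\le\nu_j$.
\end{proposition}

\noindent\textit{Proof:} Skeleton weights are nonzero, since $|p_j|\ge e^{-\gamma}$. Working backwards from the output, rescale the hidden nodes so that all skeleton weights after the first layer have modulus $1$. The first weight of channel $j$ then has modulus $|p_j|\le e^\gamma$. A non-skeleton weight $u$ in the first layer lies on a positive basis path of modulus $|u|$, so $|u|\le\gamma$. A non-skeleton weight $u$ leaving a hidden node of channel $i$ lies on one of modulus $|p_i||u|$, so $|u|\le a$. Finally, absorb $v$ into the last layer. $\Box$

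\medskip
Let $\G^*\supseteq\G$ be the set of all hypotheses of the form (\ref{eq:form}). Splitting $\bar W$ into its skeleton part and the rest shows that $\|\bar W\|_{op}\le\beta/B$. Each middle layer has operator norm at most $\rho$. Hence every $g\in\G^*$ is bounded on the sample by
\[
V=\|\nu\|_2\,\beta\,\rho^{m}.
\]

\begin{definition}
Let $R=V/\theta$. The \emph{basis-path dimension} of $\G$ at margin $\theta$ is
\[
\Psi=\min\big\{R^2,\ H(d+R),\ H(d+HL)\big\}.
\]
\end{definition}

For example, let $K=1$, $d=H$ and $\gamma\le1/H$. Then $V$ is of order $|v|B\sqrt H\rho^m$. This is also the order of the largest $\ell_1$ path norm in the ball multiplied by $B/\sqrt d$, which is the smallest possible value of $\|x\|_\infty$ when $\|x\|_2=B$. So $R$ is a path norm normalized by the input size and the margin.

Our bounds also contain powers of $1+\tau$. We have $\tau\le\min\{L,\ln\rho^m\}$, and $\ln\rho^m\le\ln R$ whenever $\theta\le\|\nu\|_2\beta$. This is the sense in which we count $\tau$ as a logarithmic factor.

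\subsection{Generalization Error Bound by Basis-path Dimension}

Write $\Lambda_0=\ln(nHL)$ and $\Lambda=\Lambda_0+\ln(2+R)$.

\begin{theorem}\label{thm:main}
For all $\gamma>0$, $d,K\ge1$, $H,L\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\epsilon_{gen}(\G^{d,H,L}_{\gamma,v})\le C\sqrt{\frac{\min\{D_1,D_2,D_3\}}{n}}+3\sqrt{\frac{\ln(4/\delta)}{2n}},
\]
where
\[
D_1=(1+\tau)^2(\tau+\ln L)R^2,\qquad D_2=\Lambda dH+(1+\tau)^3\Lambda^5HR,\qquad D_3=\Lambda H(d+HL).
\]
In particular, $\min\{D_1,D_2,D_3\}\le C(1+\tau)^3\Lambda^5\,\Psi$.
\end{theorem}

The bound $D_3$ is ordinary parameter counting, and $D_1$ comes from a refinement of standard peeling. The main contribution is $D_2$, which rests on the following entropy estimate.

\begin{theorem}\label{thm:cover}
For every sample and every $0<\varepsilon\le1$,
\[
\ln\cN(\G^*,\varepsilon V)\le(d+1)H\ln\frac4\varepsilon+C(1+\tau)^3\Lambda_0^4\,\frac H\varepsilon\,\ln\frac2\varepsilon .
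\]
\end{theorem}

We prove Theorem \ref{thm:cover} in Section \ref{sec:cover}. The peeling estimate is proved in the supplementary material.

\begin{proposition}\label{prop:peel}
For every sample, $\Rad(\G^*)\le CV(1+\tau)\sqrt{n(\tau+\ln L)}$.
\end{proposition}

\noindent\textbf{Proof of Theorem \ref{thm:main}:} By (F1), it suffices to show that $\Rad(\ell\circ\G^*)\le C\sqrt{nD_i}$ for $i=1,2,3$.

Step 1 (the bound $D_1$): By (F2), $\Rad(\ell\circ\G^*)\le\Rad(\G^*)/\theta$. Now apply Proposition \ref{prop:peel}.

Step 2 (the bound $D_2$): We have $\cN(\ell\circ\G^*,t)\le\cN(\G^*,(t/R)V)$, and the left side equals $1$ for $t\ge\min\{1,R\}$. Theorem \ref{thm:cover} and (F3) give
\[
\Rad(\ell\circ\G^*)\le C\sqrt n\int_0^1\sqrt{\Big(dH+(1+\tau)^3\Lambda^4\frac{HR}t\Big)\Big(\Lambda+\ln\frac1t\Big)}\,dt\le C\sqrt{nD_2}.
\]

Step 3 (the bound $D_3$): The operator-norm bounds that define $V$ also give the following perturbation property.
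\begin{quote}
(P) If each entry of one of $W,A^1,\dots,A^m,w$ moves within its allowed interval by at most $\varepsilon'$ times its bound, then $g$ moves by at most $\varepsilon'V$ on the sample.
\end{quote}
A grid of $\lceil1/\varepsilon'\rceil$ points per entry achieves this accuracy. Take $\varepsilon'=\varepsilon/L$, grid all layers, and enumerate the signs. This gives $\ln\cN(\G^*,\varepsilon V)\le H(d+HL)\ln(2L/\varepsilon)$. Integrate as in Step 2. $\Box$

\medskip
We compare the theorem with earlier bounds for $K=1$, the case to which the path count in \cite{zheng} corresponds.

(1) By Cauchy--Schwarz, $\rho^2\le H(1+(H-1)a^2)$, and hence $V^2\le2v^2B^2H^{L-1}\Phi$. So the bound (\ref{eq:old}) is at least $2^LV/\sqrt n$. For $\theta=1$, the term $D_1$ alone replaces it by $CL^{3/2}V/\sqrt n$ or less, for all values of the parameters.

(2) Path-norm bounds depend on the radius through the factor $\rho^{L-2}$. The term $D_2$ halves this exponent, giving $\rho^{(L-2)/2}$ up to logarithmic factors.

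(3) Take $d=H$, $L=H^2$ and $B=|v|=\theta=1$, and choose $\gamma$ so that $R=H^2$. Path-norm bounds and parameter counting both ask for at least about $H^4$ samples. Theorem \ref{thm:main} asks for $H^3\,\mathrm{polylog}(H)$, and Theorem \ref{thm:lower} below shows that the exponent $3$ is correct.

\subsection{Covering the Basis-path Ball}\label{sec:cover}

By homogeneity, we may scale the inputs so that $\beta=\sqrt H$. Note that $aH\le2(\rho-1)=2\kappa\rho$ and $\sum_{k=1}^l\kappa\rho^k=\rho^l-1$. At every sample point we then have
\begin{equation}\label{eq:size}
\|h^l\|_2\le\sqrt H\rho^l,\qquad |(A^lh^{l-1})_j|\le aH\rho^{l-1}\le2\kappa\rho^l,\qquad V=\sqrt H\|\nu\|_2\rho^m .
\end{equation}

We begin with a single channel whose inputs are prescribed. Assume $m\ge1$ and fix $W$, so that $h^0$ is fixed. A \emph{trajectory} is a real array $f=(f^l(x))$ indexed by $0\le l\le m$ and by the sample points. Define
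\[
\|f\|_\rho=\max_{l,x}\rho^{-l}|f^l(x)|,\qquad \TV_l(f,x)=|f^l(x)|+\sum_{k=1}^l|f^k(x)-f^{k-1}(x)|.
\]
Let $k_*=\lceil\log_2H\rceil$. A tuple $z=(z_1,\dots,z_H)$ of trajectories is \emph{regular} if there are $\omega_i>0$ with $\sum_i\omega_i\le24k_*H$ and
\[
\TV_l(z_i,x)\le\omega_i\big(h^0_i(x)+10\rho^l\big)\qquad\text{for all }i,l,x.
\]
Let $\F_j(z)$ be the set of trajectories of the form
\[
f^0=h^0_j,\qquad f^l=\sigma(s_lf^{l-1}+u^l),\qquad u^l=\langle\alpha^l,z^{l-1}\rangle,
\]
where $s_l\in\{\pm1\}$ and $\alpha^l\in[-a,a]^H$ are such that $|u^l(x)|\le5\kappa\rho^l$ for all $l,x$.

Such an $f$ is nonnegative and satisfies $f^l-f^{l-1}\le|u^l|$. For a nonnegative sequence, $\TV_l$ equals the initial value plus twice the total increase. Therefore
\begin{equation}\label{eq:tv}
\TV_l(f,x)\le h^0_j(x)+10\rho^l\qquad\text{for all }f\in\F_j(z).
\end{equation}

\begin{proposition}\label{prop:channel}
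If $z$ is regular and $t>0$, then $\F_j(z)$ contains a $t$-net in $\|\cdot\|_\rho$ whose log-cardinality is at most $C\Lambda_0+C\tau\sqrt H\,\Lambda_0^{5/2}/t$.
\end{proposition}

\noindent\textbf{Proof:} Fix $f\in\F_j(z)$, together with its parameters $s_l,\alpha^l$.

Step 1 (a reflection formula): Let $S_0=1$ and $S_l=s_1\cdots s_l$, and put $U^l=h_j^0+\sum_{k=1}^lS_ku^k$. Define $Q^0=0$ and
\[
Q^l=\begin{cases}\min(Q^{l-1},U^l)&\text{if }S_l=1,\\ \max(Q^{l-1},U^l)&\text{if }S_l=-1.\end{cases}
\]
We claim that $S_lf^l=U^l-Q^l$. This holds for $l=0$. If it holds for $l-1$, then $s_lf^{l-1}+u^l=S_l(U^l-Q^{l-1})$, and checking the two values of $S_l$ gives the claim for $l$. Thus
\begin{equation}\label{eq:reflect}
f^l=|U^l-Q^l|=:\Gamma_S(U)^l .
\end{equation}
This defines $\Gamma_S(U)$ for an arbitrary trajectory $U$. If $U$ is replaced by $U'$, then by induction $Q^l$ changes by at most $\max_{k\le l}|U^k-U'^k|$. Hence
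\begin{equation}\label{eq:lip}
\|\Gamma_S(U)-\Gamma_S(U')\|_\rho\le2\|U-U'\|_\rho .
\end{equation}

Step 2 (rounding the partial sums): Put $P^l_i=\sum_{k=1}^lS_k\alpha^k_i$, and let
\[
\eta=\frac{t\rho}{11\sqrt{2H\ln(8nm)}},\qquad\eta_i=\frac\eta{\omega_i},\qquad \hat P^l_i=\eta_i\Big\lfloor\frac{P^l_i}{\eta_i}+\chi_i\Big\rfloor .
\]
Here $\chi_1,\dots,\chi_H$ are independent and uniform on $[0,1)$, and the same $\chi_i$ is used for all $l$. The errors $\Delta^l_i=\hat P^l_i-P^l_i$ have mean zero and satisfy $|\Delta^l_i|\le\eta_i$ and $\Delta^0_i=0$. Set
\[
\hat U^l=h^0_j+\sum_{k=1}^l\sum_i(\hat P^k_i-\hat P^{k-1}_i)z_i^{k-1}.
\]
For $l\ge1$, summation by parts gives
\[
\hat U^l-U^l=\sum_{i=1}^H\Big[\Delta^l_iz^{l-1}_i-\sum_{k=1}^{l-1}\Delta^k_i(z^k_i-z^{k-1}_i)\Big].
\]
The brackets are independent and centered. The $i$-th is bounded by $\eta_i\TV_{l-1}(z_i,x)\le\eta(h^0_i(x)+10\rho^{l-1})$, and the vector of these bounds has Euclidean norm at most $11\eta\sqrt H\rho^{l-1}$. By Hoeffding's inequality and a union bound over $(l,x)$, we have $\|\hat U-U\|_\rho\le t$ with probability at least $3/4$.

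The trajectory $\hat U$ is determined by the $mH$ integers $(\hat P^l_i-\hat P^{l-1}_i)/\eta_i$. The rounding is monotone and unbiased, so the modulus of such an integer has mean $|\alpha^l_i|/\eta_i$. By Markov's inequality, with probability at least $3/4$ the moduli sum to at most
\[
M=\frac{4ma\cdot24k_*H}{\eta}\le\frac{C\tau\sqrt H\Lambda_0^{3/2}}t .
\]
Some outcome has both properties. So $U$ is within $t$ of a member $\hat U$ of a fixed list of at most $(2mH+1)^M$ trajectories.

Step 3 (compressing the signs): Split $\{1,\dots,m\}$ into consecutive blocks of length $\lceil t/\kappa\rceil$, the last one possibly shorter. There are at most $1+\tau/t$ blocks. Put $U'^0=h_j^0$, and put $U'^l=\hat U^{l_0}$ when $l$ lies in the block that starts at $l_0$. Since $|U^l-U^{l_0}|\le5\kappa\rho^l(l-l_0)\le5t\rho^l$, we have $\|U'-U\|_\rho\le6t$. By (\ref{eq:lip}), $\|f-\Gamma_S(U')\|_\rho\le12t$.

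On each block $U'$ is constant in $l$. Once both a minimum and a maximum with this constant have been taken, $Q$ equals the constant until the block ends. So $\Gamma_S(U')$ depends on $S$ only through the first sign in each block and the position of the first sign change there, if any. This leaves at most $(2m)^{1+\tau/t}$ possibilities for each $\hat U$.

We have found a $12t$-cover of size at most $(2mH+1)^M(2m)^{1+\tau/t}$. Moving its centers into $\F_j(z)$ at most doubles the radius. Replacing $t$ by $t/24$ finishes the proof. $\Box$

\medskip
Covering every channel to accuracy $\varepsilon$ would cost about $H^{3/2}/\varepsilon$. To save a further factor $\sqrt H$, we describe each channel only to accuracy about $\varepsilon\sqrt H$, but almost without bias. The inputs of a channel are themselves unknown, and we resolve this circularity by Picard iteration.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:cover}:}

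Step 1 (the outer layers): By (P), we can move $W$ and $w$ to a grid of size $(4/\varepsilon)^{(d+1)H}$ while changing $g$ by at most $2\varepsilon V/3$. If $m=0$, we are done. Otherwise, it remains to cover the networks with fixed $W$ and $w$ at radius $\varepsilon V/3$. Put
\[
\zeta=\frac{\varepsilon}{6(1+\tau)},\qquad t=\frac{\zeta}{2C_0}\sqrt{\frac H{\Lambda_0}},
\]
where $C_0$ is the universal constant in (\ref{eq:test}) below.

Step 2 (the codebooks): Let $z$ be regular. For $0\le k\le k_*$, fix a $2^{-k}t$-net $\mathcal M_{j,k}\subset\F_j(z)$ as in Proposition \ref{prop:channel}, and let $\mathcal M_{j,-1}=\mathcal M_{j,0}$. Define $\mathcal S(z)$ to be the set of tuples $z'$ of the form
\[
z'_j=f_j+2^{I_j}(f'_j-f''_j),\qquad f_j\in\mathcal M_{j,0},\quad f'_j\in\mathcal M_{j,I_j},\quad f''_j\in\mathcal M_{j,I_j-1},
\]
where $I_j\in\{0,\dots,k_*\}$ and $\sum_j2^{I_j}\le8k_*H$. By (\ref{eq:tv}), each such $z'$ is regular, with $\omega_j=3\cdot2^{I_j}$. Counting first the levels $I_j$ and then the net points gives
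\begin{equation}\label{eq:count}
\ln|\mathcal S(z)|\le CH\Lambda_0+\frac{C\tau\sqrt H\Lambda_0^{5/2}}t\cdot8k_*H\le C(1+\tau)^2\Lambda_0^4\,\frac H\varepsilon .
\end{equation}
Let $\mathcal Z_0=\{0\}$ and $\mathcal Z_{r+1}=\bigcup_{z\in\mathcal Z_r}\mathcal S(z)$. These sets consist of regular tuples, and they do not depend on the middle layers of the network.

Step 3 (almost unbiased compression): Now fix the middle layers $(s^l,A^l)$. We claim that for every regular $z$ and all $\tilde h_j\in\F_j(z)$, there is $z'\in\mathcal S(z)$ such that, at every sample point,
\begin{equation}\label{eq:noise}
\|A^l(z'-\tilde h)^{l-1}\|_\infty\le\zeta\kappa\rho^l\quad(1\le l\le m),\qquad|\langle w,(z'-\tilde h)^m\rangle|\le\zeta V .
\end{equation}
Let $f_{j,k}\in\mathcal M_{j,k}$ be nearest to $\tilde h_j$, and put $f_{j,-1}=f_{j,0}$. Choose the $I_j$ independently, with $\Pr(I_j=k)=2^{-k}$ for $1\le k\le k_*$ and $\Pr(I_j=0)=2^{-k_*}$. Set
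\[
z'_j=f_{j,0}+2^{I_j}(f_{j,I_j}-f_{j,I_j-1}).
\]
Then $\|z'_j-\tilde h_j\|_\rho\le4t$ always. The mean telescopes to $\E z'_j=f_{j,k_*}$, which is within $t/H$ of $\tilde h_j$.

For $\varphi\in\R^H$, the variable $\langle\varphi,(z'-\tilde h)^l(x)\rangle$ is therefore a sum of independent terms bounded by $4t|\varphi_j|\rho^l$, and its mean has modulus at most $t\|\varphi\|_2\rho^l$. Consider the triples $(\varphi,l,x)$ in which either $l<m$ and $\varphi$ is a row of $A^{l+1}$, or $l=m$ and $\varphi=w$. There are at most $nHL$ of them. By Hoeffding's inequality, with probability at least $3/4$ all of them satisfy
\begin{equation}\label{eq:test}
|\langle\varphi,(z'-\tilde h)^l(x)\rangle|\le C_0t\sqrt{\Lambda_0}\,\|\varphi\|_2\rho^l=\tfrac12\zeta\sqrt H\,\|\varphi\|_2\rho^l .
\end{equation}
The rows have norm at most $a\sqrt H\le2\kappa\rho/\sqrt H$, and $\|w\|_2\le\|\nu\|_2$. So (\ref{eq:test}) implies (\ref{eq:noise}). Also $\E2^{I_j}\le2k_*$, so $\sum_j2^{I_j}\le8k_*H$ with probability at least $3/4$. An outcome in both events proves the claim.

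Step 4 (Picard iteration): Let $h$ denote the true activations, and define
\[
e_r(l)=\zeta(1+\kappa l)+2\Pr\big(\mathrm{Bin}(l,\kappa)\ge r\big),\qquad0\le l\le m.
\]
Then $e_r(l)\le3$ and $e_{r+1}(0)=\zeta$. Conditioning on the last binomial trial gives
\begin{equation}\label{eq:rec}
e_{r+1}(l)-\zeta=(1-\kappa)\big(e_{r+1}(l-1)-\zeta\big)+\kappa\,e_r(l-1).
\end{equation}
We show by induction on $r$ that some $z\in\mathcal Z_r$ satisfies, at every sample point,
\begin{equation}\label{eq:ind}
\|A^l(z-h)^{l-1}\|_\infty\le\kappa\rho^l\,e_r(l-1)\qquad(1\le l\le m).
\end{equation}
For $r=0$ this follows from (\ref{eq:size}), since $e_0\ge2$.

Given such a $z$, run each channel with $z$ as its input:
\[
\tilde h^0=h^0,\qquad\tilde h^l_j=\sigma\big(s^l_j\tilde h^{l-1}_j+(A^lz^{l-1})_j\big).
\]
By (\ref{eq:size}) and (\ref{eq:ind}), $|(A^lz^{l-1})_j|\le5\kappa\rho^l$, so $\tilde h_j\in\F_j(z)$. Moreover,
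\[
|\tilde h^l_j-h^l_j|\le|\tilde h^{l-1}_j-h^{l-1}_j|+\kappa\rho^le_r(l-1).
\]
Since $1/\rho=1-\kappa$, induction on $l$ using (\ref{eq:rec}) gives
\begin{equation}\label{eq:tilde}
\|\tilde h^l-h^l\|_\infty\le\rho^l\big(e_{r+1}(l)-\zeta\big).
\end{equation}
Take $z'\in\mathcal S(z)$ from Step 3. The rows of $A^l$ have $\ell_1$ norm at most $\rho-1=\kappa\rho$. Hence (\ref{eq:noise}) and (\ref{eq:tilde}) give (\ref{eq:ind}) for $z'$ with $r+1$ in place of $r$, which completes the induction. Since $\|w\|_1\rho^m\le V$, they also give
\begin{equation}\label{eq:out}
|\langle w,z'^{\,m}\rangle-g|\le V e_{r+1}(m).
\end{equation}

Step 5 (the number of rounds): By (\ref{eq:out}), for $r\ge1$ the set $\{\langle w,z^m\rangle:z\in\mathcal Z_r\}$ is a cover of radius $Ve_r(m)$. Markov's inequality gives $\Pr(\mathrm{Bin}(m,\kappa)\ge r)\le2^{-r}(1+\kappa)^m\le2^{-r}e^\tau$. So $e_r(m)\le\varepsilon/3$ for
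\[
r=\lceil2\tau+\log_2(12/\varepsilon)\rceil\le C(1+\tau)\ln(2/\varepsilon).
\]
Finally, $\ln|\mathcal Z_r|$ is at most $r$ times the right side of (\ref{eq:count}). $\Box$

\section{Lower Bound for Basis-path Balls}

In this section we show that none of the three terms of $\Psi$ can be improved by more than logarithmic factors. We say that $\G$ \emph{$\theta$-shatters} a finite set if, for every $\{0,1\}$-labeling of it, some $g\in\G$ equals $0$ at the points labeled $0$ and is at least $\theta$ at the points labeled $1$.

\begin{theorem}\label{thm:lower}
Let $K=1$, $L\ge6$, $d=H\ge C\ln L$ and $R\ge C$, and suppose that
\[
\frac4{H(L-2)}\le\gamma e^\gamma\le\frac1H .
\]
Then $\tau\ge1$, and $\G^{d,H,L}_{\gamma,v}$ $\theta$-shatters a set of at least
\[
c\min\{R^2,\ HR,\ H^2L/\tau\}\ \ge\ \frac{c\,\Psi}{2\tau}
\]
points of Euclidean norm at most $B$. Consequently, for the loss $\ell(u,y)=|\min\{1,\sigma(u/\theta)\}-y|$ and every $n$, there is a distribution with $\|x\|_2\le B$ for which
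\[
\E\,\epsilon_{gen}(\G^{d,H,L}_{\gamma,v})\ge c\min\Big\{1,\sqrt{\frac{\Psi}{\tau n}}\Big\}.
\]
\end{theorem}

The construction stores $k$ tables of $q^2$ labels in $k$ consecutive windows of layers. The running minimum in (\ref{eq:reflect}) retrieves the table named by the input. Each table is encoded by the following Kashin-type statement, which is proved in the supplementary material.

\begin{proposition}\label{prop:kashin}
If $N\ge400q$, there are $b_1,\dots,b_N\in\{0,1\}^q$ with the following property. For every $T\in\{\pm1\}^{q\times q}$, there is $\alpha\in[-1,1]^{N\times N}$ such that $\sum_{j,i}\alpha_{ji}\,b_jb_i^\top=\frac{N^2}{16q}\,T$.
\end{proposition}

\noindent\textbf{Proof of Theorem \ref{thm:lower}:} Let $N=\lfloor H/5\rfloor$ and $m_0=\lfloor1/(aH)\rfloor\ge1$. The assumptions give $\rho\le2$, and hence $\kappa\ge aH/4$. It follows that
\begin{equation}\label{eq:m0}
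\tau\ge1,\qquad m_0\ge\frac1{2aH}\ge\frac m{8\tau},\qquad4m_0\le m,\qquad\rho^{4m_0}\le e^4 .
\end{equation}
Fix integers $1\le q\le N/400$ and $1\le k\le m_0$, and let $\lambda=\lfloor m_0/k\rfloor\ge m_0/(2k)$.

We use networks (\ref{eq:form}) with $W=e^{-\gamma}I$ and all last-layer weights equal to $\mathrm{sign}(v)$, so that $w_j=|v|$. Then $|p_j|=e^{-\gamma}$, and every positive basis path has modulus at most $e^{-\gamma}a=\gamma$. So these networks belong to $\G$. Inputs will lie in $\{0,B/\sqrt H\}^H$. We measure activations in units of $e^{-\gamma}B/\sqrt H$, so $h^0$ can be any vector in $\{0,1\}^H$. Unless stated otherwise, $s^l_j=1$ and $A^l_{ji}=0$.

Step 1 (the points): Choose $X_1,\dots,X_k\subseteq\{1,\dots,N\}$ with $|X_t|\ge N/8$, and with $|X_t\setminus X_{t'}|\ge N/8$ for $t\ne t'$. For $k=1$, take the full set. For $k\ge2$, independent uniform subsets work with positive probability. Indeed, each ordered pair fails with probability at most $e^{-N/32}$, and $k\le L\le e^{N/64}$.

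Reserve five groups of $N$ channels, called clock, data, positive workers, negative workers, and collectors. Take $b_1,\dots,b_N$ from Proposition \ref{prop:kashin}. For $r,r'\le q$ and $t\le k$, the point $(r,r',t)$ is defined by its vector $h^0$:
\begin{itemize}
\item the clock channels hold the indicator of $X_t$;
\item data channel $i$ holds $b_i(r')$;
\item the workers $(j,+)$ and $(j,-)$ both hold $1-b_j(r)$;
\item all other channels hold $0$.
\end{itemize}
Given labels $Y(r,r',t)\in\{0,1\}$, let $\alpha^t$ encode the table $2Y(\cdot,\cdot,t)-1$ as in Proposition \ref{prop:kashin}.

Step 2 (retrieval): For each worker $(j,\pm)$ and each $1\le u\le k$, define a linear form $F^u_{j,\pm}$ in the clock and data channels. Its clock coefficients are the indicator of $X_u$, and its data coefficients are $\pm\alpha^u_{ji}/16$. At the point $(r,r',t)$ its value is
\[
F^u_{j,\pm}=|X_u\cap X_t|\pm\frac1{16}\sum_i\alpha^u_{ji}b_i(r').
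\]
Put $F^0_{j,\pm}=F^{k+1}_{j,\pm}=0$. By the choice of the sets, $F^u_{j,\pm}\le|X_t|-N/16\le F^t_{j,\pm}$ for all $u\ne t$.

Use $k+1$ consecutive windows of $\lambda$ layers. In every layer of window $u$, worker $(j,\pm)$ receives the input $-a(F^u_{j,\pm}-F^{u-1}_{j,\pm})$. This requires only off-diagonal weights of modulus at most $a$.

If the worker starts at $f^0$, its partial sums $U^l$ interpolate linearly between the values $f^0-a\lambda F^u_{j,\pm}$ for $0\le u\le k+1$. They end at $f^0$, and their minimum is $f^0-a\lambda F^t_{j,\pm}$. By the identity (\ref{eq:reflect}), the worker ends at
\[
\max\{f^0,\ a\lambda F^t_{j,\pm}\}.
\]
We have $0\le a\lambda F^t_{j,\pm}\le2N/H<1$. So the worker ends at $1$ if $b_j(r)=0$, and at $a\lambda F^t_{j,\pm}$ if $b_j(r)=1$. The sum of the positive workers minus the sum of the negative workers is therefore
\[
J=\frac{a\lambda}8\sum_{j,i}\alpha^t_{ji}b_j(r)b_i(r')=\frac{a\lambda N^2}{128q}\big(2Y(r,r',t)-1\big).
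\]

Step 3 (amplification): For the next $m_0$ layers, give each collector the input $aJ$. Each collector ends at $am_0\sigma(J)$. In one more layer, erase all other channels by giving them the sign $-1$. By (\ref{eq:m0}), the sum of all channels is now
\[
Nam_0\cdot\frac{a\lambda N^2}{128q}\,Y\ \ge\ \frac{cH}{kq}\,Y .
\]
At most $4m_0$ layers have been used. In all remaining layers, set every off-diagonal weight to $a$. Each such layer multiplies the sum of the channels by $\rho$.

Here $\beta\le4B$, so $V\le4|v|B\sqrt H\rho^m$. Restoring the units and using $\rho^{4m_0}\le e^4$, we find that $g=0$ where $Y=0$, and $g\ge c_1V/(kq)$ where $Y=1$, for a universal $c_1>0$. Thus $kq^2$ points are $\theta$-shattered whenever $kq\le c_1R$.

Step 4 (the number of points): Take $q=\lfloor\min\{c_1R,N/400\}\rfloor$ and $k=\lfloor\min\{c_1R/q,m_0\}\rfloor$. Both are at least $1$. If $c_1R\le N/400$, then $kq^2\ge cR^2$. Otherwise $q$ is of order $H$, and $kq^2\ge c\min\{HR,H^2m_0\}$. With (\ref{eq:m0}), this gives the stated size. For $d=H$, considering the cases $R\le H$ and $R>H$ shows that $\Psi\le2\min\{R^2,HR,H^2L\}$.

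Step 5 (the generalization error): Let $D=\min\{kq^2,n\}$. Draw $x$ uniformly from $D$ of the shattered points, and let $y$ be an independent fair bit. Every hypothesis has risk $1/2$. By shattering,
\[
\epsilon_{gen}=\frac1{2n}\sum_x|Z_x|,\qquad Z_x=\sum_{i:\,x_i=x}(2y_i-1).
\]
We have $\E Z_x^2=n/D$ and $\E Z_x^4\le n/D+3(n/D)^2\le4(n/D)^2$. H\"older's inequality gives $\E|Z_x|\ge\frac12\sqrt{n/D}$. Hence $\E\,\epsilon_{gen}\ge\frac14\sqrt{D/n}$. $\Box$

\medskip
The theorem also has a consequence for larger radii. Keep $K=1$ and $d=H\ge C\ln L$, and suppose that $\theta\le|v|B$ and $m\ge3\ln(HL)$. At the radius where $aH=3\ln(HL)/m$, we have $R\ge\rho^m\ge e^{maH/3}=HL$ and $\tau\le3\ln(HL)$. So this ball, and every larger one, $\theta$-shatters $cH^2L/\ln(HL)$ points. In particular, this holds at $\gamma=1/\sqrt{HL}$, where $\Phi=O(H)$. The measure $\Phi$ on its own therefore does not bound the capacity.

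\section{Conclusion}

We have bounded the generalization error of basis-path balls in terms of the basis-path dimension $\Psi$. Between the norm-controlled regime and the parameter-counting regime lies a third one, in which the capacity is the width times the normalized path norm. The upper bound holds for all parameters. The matching lower bound is proved for single-output networks with $d=H$, in the range stated in Theorem \ref{thm:lower}. The sharp capacity when $d$ and $H$ are of very different sizes remains open, as do the best powers of $\tau$ and $\Lambda$.

\begin{thebibliography}{99}\small
\bibitem{bk} A. Barron and J. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.
\bibitem{bft} P. Bartlett, D. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.
\bibitem{bhlm} P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.
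\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{dg} A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. \emph{NeurIPS}, 2019.
\bibitem{ehjk} W. E, M. Hutzenthaler, A. Jentzen, and T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. \emph{Partial Differ. Equ. Appl.}, 2021.
\bibitem{grs} N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{gonon} A. Gonon, N. Brisebarre, E. Riccietti, and R. Gribonval. A path-norm toolkit for modern networks: consequences, promises and challenges. \emph{ICLR}, 2024.
\bibitem{huang} J. Huang, M. Sun, and C. Wu. On compatible generalization bounds of deep residual networks from a dynamical system perspective. arXiv:2602.20921, 2026.
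\bibitem{kashin} B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 1977.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{lindley} D. Lindley. The theory of queues with a single server. \emph{Proc. Cambridge Philos. Soc.}, 1952.
\bibitem{marion} P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. \emph{NeurIPS}, 2023.
\bibitem{meng} Q. Meng et al. $\mathcal G$-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. \emph{ICLR}, 2019.
\bibitem{mrt} M. Mohri, A. Rostamizadeh, and A. Talwalkar. \emph{Foundations of Machine Learning}, 2nd ed. MIT Press, 2018.
\bibitem{nn} J. Nakhleh and R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
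\bibitem{nts} B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem{ob} W. Ou and H. B\"olcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.
\bibitem{rg} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 2015.
\bibitem{shamir} O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
\bibitem{skorokhod} A. Skorokhod. Stochastic equations for diffusion processes in a bounded region. \emph{Theory Probab. Appl.}, 1961.
\bibitem{yi} M. Yi, Q. Meng, W. Chen, Z.-M. Ma, and T.-Y. Liu. Positively scale-invariant flatness of ReLU neural networks. arXiv:1903.02237, 2019.
\bibitem{yun} C. Yun, S. Sra, and A. Jadbabaie. Are deep ResNets provably better than linear predictors? \emph{NeurIPS}, 2019.
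\bibitem{zheng} S. Zheng, Q. Meng, H. Zhang, W. Chen, N. Yu, and T.-Y. Liu. Capacity control of ReLU neural networks by basis-path norm. \emph{AAAI}, 2019. arXiv:1809.07122.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Proof of Proposition \ref{prop:peel}}

Scale the inputs so that $\beta=\sqrt H$, and hence (\ref{eq:size}) holds. We view each $h^l_j$ as a vector in $\R^n$, and put $r^l_j=\E\sup|\langle\xi,h^l_j\rangle|$, where the supremum is over all networks (\ref{eq:form}).

Step 1 (the first layer): Let $x^{(k)}\in\R^n$ be the vector of $k$-th input coordinates, and put $\mu_j=\sum_k\bar W_{jk}\|x^{(k)}\|_2$. Then $\|\mu\|_2\le\|\bar W\|_{op}B\sqrt n\le\sqrt{Hn}$. The triangle inequality gives $\|h^0_j\|_2\le\mu_j$, and (F2) gives $\Rad(\{h^0_j\})\le\mu_j$. By (\ref{eq:size}), we also have $\|h^l_j\|_2\le\mu_j+2\rho^l\sqrt n$.

Step 2 (fixed signs): Consider any family of networks on which $s^l_j$ is constant. For this family, (F2) and the symmetry of $\xi$ give
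\begin{equation}\label{eq:onestep}
\Rad(\{h^l_j\})\le\Rad(\{h^{l-1}_j\})+a\sum_{i\ne j}r^{l-1}_i .
\end{equation}
So if $s^1_j,\dots,s^l_j$ are all fixed, then
\[
\Rad(\{h^l_j\})\le\Sigma^l_j:=\mu_j+a\sum_{k=0}^{l-1}\sum_{i\ne j}r^k_i .
\]

Step 3 (arbitrary signs): If $s^k_j=-1$, then $0\le h^k_j\le2\kappa\rho^k$ by (\ref{eq:size}). Apply (F4) to the at most $2^m$ patterns of the earlier signs of channel $j$. Since $\kappa\sqrt m\le\sqrt\tau$, the networks with $s^k_j=-1$ satisfy
\[
\Rad(\{h^k_j\})\le\Sigma^k_j+C\rho^k\sqrt{n\tau}.
\]
Now group the networks by the last index $k\le l$ with $s^k_j=-1$, with one extra group for those that have no such index. By (\ref{eq:onestep}), each group satisfies $\Rad(\{h^l_j\})\le\Sigma^l_j+C\rho^l\sqrt{n\tau}$. Apply (F4) to these $l+1$ sets and their negatives. This gives
\[
r^l_j\le\Sigma^l_j+C\sqrt{\tau+\ln L}\,\big(\mu_j+\rho^l\sqrt n\big).
\]

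Step 4 (solving the recursion): The matrix with zero diagonal and all other entries equal to $a$ has operator norm $\rho-1$. Taking Euclidean norms over $j$, we obtain
\[
\|r^l\|_2\le G\rho^l+(\rho-1)\sum_{k=0}^{l-1}\|r^k\|_2,\qquad G=C\sqrt{Hn(\tau+\ln L)} .
\]
Since $(\rho-1)\sum_{k=0}^{l-1}\rho^k(1+\kappa k)=\kappa l\rho^l$, induction gives $\|r^l\|_2\le G\rho^l(1+\kappa l)$. Therefore
\[
\Rad(\G^*)\le\langle\nu,r^m\rangle\le\|\nu\|_2\,G\rho^m(1+\tau)=CV(1+\tau)\sqrt{n(\tau+\ln L)} .\qquad\Box
\]

\section{Proof of Proposition \ref{prop:kashin}}

Draw $b_1,\dots,b_N$ independently and uniformly from $\{0,1\}^q$. For a unit vector $u$, the variable $\langle b_1,u\rangle$ is a constant plus half of a Rademacher sum with coefficients $u$. By symmetry and Khintchine's inequality, $\E|\langle b_1,u\rangle|\ge1/(2\sqrt2)$. Symmetrization and (F2) give
\[
\E\sup_{\|u\|_2=1}\Big(\E|\langle b_1,u\rangle|-\frac1N\sum_i|\langle b_i,u\rangle|\Big)\le\frac2N\,\E\Big\|\sum_i\xi_ib_i\Big\|_2\le2\sqrt{\frac qN}\le\frac1{10}.
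\]
So we can fix $b_1,\dots,b_N$ such that $\frac1N\sum_i|\langle b_i,u\rangle|\ge\frac14\|u\|_2$ for all $u\in\R^q$.

Let $M\in\R^{q\times q}$. We apply this inequality first to the vectors $M^\top b_j$, and then to the columns of $M$. With absolute values taken entrywise,
\[
\frac1{N^2}\sum_{j,i}|b_j^\top Mb_i|\ \ge\ \frac1{4N}\sum_j\|M^\top b_j\|_2\ \ge\ \frac14\Big\|\frac1N\sum_j|M^\top b_j|\Big\|_2\ \ge\ \frac{\|M\|_F}{16}.
\]
The left side is the support function, evaluated at $M$, of the compact convex set
\[
\Big\{N^{-2}\sum_{j,i}\alpha_{ji}b_jb_i^\top:\ \alpha\in[-1,1]^{N\times N}\Big\}.
\]
This set therefore contains the Frobenius ball of radius $1/16$ about $0$. In particular, it contains $T/(16q)$. $\Box$

\end{document}
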